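# Vaccination during an SIR epidemic on a large configuration model: priority by degree and the value of waiting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vaccination during a Markovian SIR epidemic on a large configuration model. The degrees have bounded second moment, a positive fraction of the half-edges is initially infective, and the vaccine is perfect. A planner sees degrees and health states, but not unexplored edges, and minimizes the number of cases plus a linear cost of doses. For every supply schedule and every nondecreasing delivery capacity, we prove that giving each dose to a susceptible of largest degree, on a suitable deterministic timetable, is asymptotically optimal among all adaptive policies.

The best timetable need not be the fastest. With a fixed stock and no capacity limit, every optimal plan of the limiting problem treats each degree above a cutoff in a single round, following an explicit rule. If all large degrees occur, the number of rounds diverges as the stock tends to zero. A planner who never waits, and has no capacity limit, prevents at least as many cases when given $1+r/\gamma$ times the supply, where $r$ and $\gamma$ are the contagion and recovery rates. This constant is sharp. Finally, we answer a question of Ferreyra, Jonckheere and Pinasco. When every case is charged in full, the optimal degree-independent vaccination rate has a single phase if a dose costs less than a case. It can have arbitrarily many phases if a dose costs slightly more.

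**Keywords:** SIR-V · configuration model · targeted vaccination · optimal control

## 1 Introduction

Sparse random graphs allow an epidemic model to record that each person has a few fixed contacts, and that some have many more than others. For the SIR epidemic on the configuration model, the large population limit is described by the equations of Volz [16], simplified by Miller [12] and proved in [6, 9]. Vaccination that takes place before the outbreak can be handled by percolation and branching processes [3, 5, 9, 11].

Vaccination during the outbreak is a control problem, in which the planner decides who receives each dose and when. In mass-action models much is known about the timing. Optimal controls vaccinate at full speed and then stop [10, 13]. Penn and Donnelly [14] proved that infections decrease with the vaccination effort in multi-group models. Almeida, Ducasse and Paparelli [1] proved that, in an age-structured model, a fixed stock is best used at time zero, and they suggested that this may fail for other SIR dynamics. Delays are known to appear when the objective is the duration of the epidemic [4]. As for the recipients, Xia, Böttcher and Chou [17] computed optimal policies for a degree-based differential system and found that they move from high to low degrees.

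Ferreyra, Jonckheere and Pinasco [7] posed the problem on the configuration model. In their model a susceptible of degree $k$ is vaccinated at rate $\xi(k)\pi_t$, where the profile $\xi$ is given and $\pi_t\in[0,\nu]$ is the control. They obtained the large graph limit, derived a bang-bang rule for the social optimum, and compared two profiles numerically. They left open whether the optimum has only one vaccination phase.

Here we remove the prescribed profile and optimize over all policies that react to the observed epidemic. We determine the best order of vaccination for all supply schedules, and the form of the best timing for a fixed stock. We also settle the question on the number of phases.

We use the exploration process of [6, 9] and, as in [9, 12], the edge survival probability $\alpha$ as a clock. Control of a contagion on a configuration model has also been studied for financial networks [2, 18]. There the regulator acts on a node at the moment it is hit, and Xu [18] obtains monotonicity in the degrees within a class of deterministic policies. Our main observation is that, on the clock $\alpha$, the epidemic depends *linearly* on the doses. The choice of recipients becomes an assignment problem, which we solve by a version of the classical single-crossing duality argument.

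### 1.1 Organization of the paper and main contributions

Section 2 defines the model. In Section 3 we show that the large graph limits of all policies are described by one scalar differential equation (Theorem 1).

Section 4 contains the control results.

- Priority by degree is asymptotically optimal under any supply schedule and nondecreasing capacity. In the limit, any other order is strictly worse (Theorem 4).
- With a fixed stock and no capacity limit, each degree $k$ above a cutoff is vaccinated when $(k-1)/\alpha_t$ first reaches a threshold common to all degrees (Theorem 5).
- The problem of [7] can have arbitrarily many phases. It has one phase if every case is charged in full and doses are cheaper than cases (Theorem 6).

In Section 5 we show that waiting is optimal on standard networks, and we find the sharp amount of extra vaccine that compensates for never waiting (Theorem 9). Section 6 concludes, and Section 7 contains the longer proofs.

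## 2 Model setting and notation

**Configuration model graph.** There are $n$ nodes with degrees $d_1,\dots,d_n$, and their half-edges are matched uniformly. Each node is initially susceptible, infective or recovered. Isolated nodes are disregarded. Let $n_k$ be the initial number of susceptibles of degree $k\ge1$. Throughout, we assume
$$
\frac{n_k}{n}\to s_k,\qquad \frac1n\sum_i d_i\to\mu,\qquad \frac1n\sum_{i\text{ infective}}d_i\to\mu_I>0,\qquad \sum_i d_i^2=O(n), \tag{1}
$$
and that some $s_k$ is positive. Put $\psi(x)=\sum_k s_kx^k$. Then $\psi''(1)<\infty$, $\sum_k kn_k/n\to\psi'(1)$, and $\mu_R:=\mu-\mu_I-\psi'(1)\ge0$.

Under (1), the probability that the graph is simple is bounded away from zero for large $n$ [8]. Our limit theorems therefore also hold for the uniform simple graph with these degrees.

**Epidemic dynamics.** Each infective recovers at rate $\gamma>0$. Each of its free (unmatched) half-edges rings at rate $r>0$, and is then matched to a uniformly chosen other free half-edge. If the owner of the latter is susceptible, it becomes infective. This is the usual construction of the epidemic together with the graph [9].

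**Vaccination policies.** At any time the planner may vaccinate any susceptibles, who become permanently immune. A *policy* makes these decisions using the degrees, the past states of all nodes, the edges matched so far, and independent randomness.

Let $S^n_k(t)$ and $V^n_k(t)$ count the susceptible and vaccinated nodes of degree $k$, and put $V^n=\sum_kV_k^n$. Let $C^n(t)$ count the infections in $(0,t]$. Paths are right-continuous, and $V^n(0-)=0$.

**Constraints and cost.** A *timetable* is a nondecreasing right-continuous function from $[0,\infty)$ to $[0,\infty)$. The *supply* $W$ is a timetable. The *capacity* $h$ is a nonnegative nondecreasing function. A policy is *admissible* if
$$
V^n(t)\le nW(t),\qquad V^n(t)-V^n(s-)\le 1+n\int_s^t h\qquad(0\le s\le t). \tag{2}
$$
We also allow the second condition to be absent, and then say that there is *no capacity limit*. For a given $c\ge0$, the cost is
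$$J^n=\big(C^n(\infty)+c\,V^n(\infty)\big)/n .$$

The *priority policy with timetable $U$* releases $\lfloor nU(t)\rfloor$ doses by time $t$. Each released dose is given at once to a susceptible of largest degree, or discarded if there is none.

## 3 Results

### 3.1 Closed system

A *plan* is a sequence $\rho=(\rho_k)_{k\ge1}$ of measures on $[0,1]$, where $\rho_k$ has mass $s_k$. A clock $\alpha_t$ decreases from $1$, and each individual of degree $k$ receives a level $b$ distributed according to $\rho_k$. The individual is vaccinated when the clock reaches $b$, if still susceptible. The level $b=0$ means never. For $0<a\le1$ define
$$
\begin{aligned}
Y_\rho(a)&=\mu_I-m(1-a)+\sum_k k\int\big(1-(a\vee b)^{k-1}\big)\rho_k(db),\qquad m=\mu\frac{r+\gamma}{r},\\
F_\rho(a)&=\sum_k\int\big(1-(a\vee b)^k\big)\rho_k(db).
\end{aligned} \tag{3}
$$

The function $F_\rho$ is nonincreasing. The function $Y_\rho$ is concave and Lipschitz, uniformly in $\rho$. Moreover $Y_\rho(1)=\mu_I$ and $Y_\rho(a)\le m(a-a_-)$, where $a_-=\gamma/(r+\gamma)$. So $Y_\rho$ has a unique zero $a_\rho\in[a_-,1)$, and it is negative to the left of this zero and positive to the right. The clock is the solution of
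$$
\dot\alpha=-\frac r\mu\,Y_\rho(\alpha),\qquad \alpha_0=1. \tag{4}
$$
It decreases strictly to $a_\rho$. The trajectory of the plan is
$$
S_k(t)=\alpha_t^k\,\rho_k([0,\alpha_t)),\qquad V_k(t)=\int_{[\alpha_t,1]}b^k\rho_k(db),\qquad C(t)=F_\rho(\alpha_t).
$$
We put $V=\sum_{k\ge1}V_k$ and $V(0-)=0$. Values at $t=\infty$ are limits.

A plan is *admissible* if $V(t)\le W(t)$ and, when there is a capacity limit, $V(t)-V(s-)\le\int_s^th$ for $s\le t$. Its cost is $J(\rho)=C(\infty)+cV(\infty)$.

We write $\bar Y,\bar F,\bar a$ for the quantities of the plan without vaccination, $\rho_k=s_k\delta_0$. For a general plan, $v_k(db)=b^k\rho_k(db)$ describes the doses given to degree $k$ at level $b$. Then (3) becomes
$$
F_\rho(a)=\bar F(a)-\sum_k\int_{[a,1]}f_k(a,b)\,v_k(db),\qquad
Y_\rho(a)=\bar Y(a)-\sum_k\int_{[a,1]}e_k(a,b)\,v_k(db), \tag{5}
$$
where the gains per dose are
$$
f_k(a,b)=1-(a/b)^k,\qquad e_k(a,b)=\frac kb\big(1-(a/b)^{k-1}\big).
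$$
In particular $a_\rho\ge\bar a\ge a_-$. Note that $f_0=e_0=0$.

### 3.2 Large graph limit

A sequence of policies need not converge, but all its limit points are plans.

**Theorem 1.** *For any sequence of policies there are events $E_n$, with $P(E_n^c)=O(n^{-1/2})$, that have the following property. Whenever outcomes $\omega_n\in E_n$ are chosen along a subsequence, there are a further subsequence and a plan $\rho$ such that:*

*(i) $C^n(t)/n\to C(t)$ for every $t\in[0,\infty]$;*

*(ii) for all $t$ outside a countable set, $V^n(t)/n\to V(t)$, and $S^n_k(t)/n\to S_k(t)$ and $V_k^n(t)/n\to V_k(t)$ for every $k$;*

*(iii) if the policies are admissible, so is $\rho$.*

The proof is in Section 7.1. It shows that $n\alpha_tY_\rho(\alpha_t)$ approximates the number of free infective half-edges.

## 4 Optimal Control Problems

### 4.1 Whom to vaccinate

We first fix the levels at which doses are given and choose their recipients. Let $a\in(0,1]$, and let $v$ be a finite measure on $[a,1]$. An *allocation* of $v$ is a sequence of measures $(v_k)_{k\ge0}$ with sum $v$ such that
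$$\int b^{-k}v_k(db)\le s_k\qquad(k\ge1). \tag{6}$$
The measure $v_0$ represents discarded doses. The allocation is *greedy* if, for all $0\le j<k$ and $b\in(a,1]$,
$$
v_j([b,1])>0\quad\Longrightarrow\quad\int_{[b,1]}x^{-k}v_k(dx)=s_k. \tag{7}
$$
The restriction of a greedy allocation to a smaller interval $[x,1]$ is again greedy.

**Lemma 2.** *Every $v$ has a greedy allocation. Every greedy allocation maximizes both*
$$\sum_k\int f_k(a,b)\,v_k(db)\qquad\text{and}\qquad\sum_k\int e_k(a,b)\,v_k(db)$$
*among allocations of $v$. Every maximizer of the first sum is greedy.*

*Proof. Step 1: Existence.* Let $w$ be the mass of $v$. Write $v$ as the image of Lebesgue measure on $(0,w]$ under a nonincreasing map $z\mapsto b(z)$. For $k\ge1$ and $z\in[0,w]$, let $T_k(z)$ be the largest $z'\in[z,w]$ with $\int_z^{z'}b(u)^{-k}du\le s_k$. The map $T_k$ is continuous and nondecreasing, and $T_k(z)\le z+s_k$.

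Hence $T_k\circ\dots\circ T_N(0)$ increases, as $N\to\infty$, to a limit $z_k\le\sum_{j\ge k}s_j$, and $z_k=T_k(z_{k+1})$. Put $z_0=w$, and let $v_k$ be the image of Lebesgue measure on $(z_{k+1},z_k]$. Since $z_k\to0$, this is an allocation. If $v_j\ne0$ and $k>j$, then $z_k<w$, so (6) is an equality for $k$. Since $b(\cdot)$ is nonincreasing, (7) follows.

*Step 2: Dual variables.* Let $(v_k^*)$ be any greedy allocation. For $k\ge0$ define
$$\beta_k=\sup\big(\{a\}\cup\{b>a:\ v_j^*([b,1])>0\text{ for some }j<k\}\big).$$
Then $a=\beta_0\le\beta_1\le\cdots$. By (7), $v_k^*$ is carried by $[\beta_k,\beta_{k+1}]$, and (6) is an equality whenever $\beta_k>a$.

Let $G_k(b)$ stand for $f_k(a,b)$ or for $e_k(a,b)$. For $k\ge1$ put $Q_k(b)=b^k(G_k(b)-G_{k-1}(b))$. In the two cases,
$$
Q_k(b)=a^{k-1}(b-a)\qquad\text{and}\qquad Q_k(b)=b^{k-1}+(k-1)a^{k-2}b-ka^{k-1}.
$$
Both functions vanish at $a$ and are nondecreasing. Define
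$$
y_0=0,\qquad y_k=Q_k(\beta_k)+y_{k-1}\beta_k,\qquad P_k(b)=G_k(b)-y_kb^{-k}.
$$
Then $y_k\ge0$, and $y_k=0$ if $\beta_k=a$. The function
$$
b^k\big(P_k(b)-P_{k-1}(b)\big)=Q_k(b)+y_{k-1}b-y_k \tag{8}
$$
is nondecreasing and vanishes at $\beta_k$. Consequently, on $[\beta_k,\beta_{k+1}]$ the function $P_k$ equals $P_*:=\sup_jP_j$. Also $P_*\ge P_0=0$.

*Step 3: Optimality.* For any allocation $(v_k)$,
$$
\sum_k\int G_k\,dv_k=\sum_k\Big(\int P_k\,dv_k+y_k\int b^{-k}dv_k\Big)\le\int P_*\,dv+\sum_{k\ge1}y_ks_k. \tag{9}
$$
By Step 2, equality holds for $(v_k^*)$. The right side is therefore finite, because $G_k\le k/a$ and $v^*_k$ has mass at most $s_k$ for $k\ge1$.

When $G=f$, the function (8) is strictly increasing. Then $P_k=P_*$ only on $[\beta_k,\beta_{k+1}]$, and $y_k>0$ whenever $\beta_k>a$. Equality in (9) forces each $v_k$ to be carried by $[\beta_k,\beta_{k+1}]$, with equality in (6) whenever $\beta_k>a$. If now $v_j([b,1])>0$ with $b>a$, then $\beta_k\ge b$ for every $k>j$. This gives (7). ∎

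A plan is *ordered* if, for all $t\ge0$ and $1\le j<k$,
$$V_j(t)>0\quad\Longrightarrow\quad S_k(t)=0. \tag{10}$$
It *follows the timetable $U$* if, in addition, $V_0:=U-V$ is nonnegative and nondecreasing and (10) also holds for $j=0$. An ordered plan follows its own timetable $V$.

**Proposition 3.** *Every timetable $U$ is followed by some plan, and all such plans have the same functions $\alpha$ and $C$. Under the priority policy with timetable $U$, $C^n(t)/n\to C(t)$ in probability for every $t\in[0,\infty]$.*

This is proved in Section 7.2. We can now state the main result.

**Theorem 4.** *Fix a supply $W$ and either a nondecreasing capacity $h$ or no capacity limit.*

*(i) For every admissible plan $\rho$ there is an admissible ordered plan $\rho^*$ with*
$$C^*(t)\le C(t)\quad\text{and}\quad V^*(t)\le V(t)\qquad\text{for all }t\in[0,\infty].$$
*If $\rho$ is not ordered, then $C^*(\infty)<C(\infty)$.*

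*(ii) The cost $J$ attains its minimum $J_{\min}$ over admissible plans, and every minimizer is ordered.*

*(iii) For every sequence of admissible policies and every $\delta>0$, $P(J^n<J_{\min}-\delta)\to0$. If $U$ is the function $V$ of a minimizer, the priority policy with timetable $U$ is admissible and satisfies $J^n\to J_{\min}$ in probability.*

*Proof.* (i) Put $a=a_\rho$ and $v=\sum_kb^k\rho_k$ on $[a,1]$. Let $(v_k^*)$ be a greedy allocation of $v$. Let $\rho^*_k$ equal $b^{-k}v_k^*$ on $[a,1]$, with its remaining mass at $0$.

Apply Lemma 2 on each interval $[x,1]$ with $x\ge a$. By (5), $Y_{\rho^*}\le Y_\rho$ and $F_{\rho^*}\le F_\rho$ on $[a,1]$. Hence $a_{\rho^*}\ge a$ and, by (4), $\alpha_t^*\ge\alpha_t$. The plan $\rho^*$ is ordered by (7), and
$$C^*(t)\le F_{\rho^*}(\alpha_t)\le C(t),\qquad V^*(t)\le v([\alpha^*_t,1])\le V(t).$$
In particular $\rho^*$ respects the supply.

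Let $t(b)$ and $t^*(b)$ be the inverse functions of the two clocks. The capacity constraint for $\rho$ says that, on $(a,1]$, the measure $v$ has a density bounded by $\mu h(t(b))/(rY_\rho(b))$. For $b>a_{\rho^*}$ we have $t^*(b)\ge t(b)$ and $0<Y_{\rho^*}(b)\le Y_\rho(b)$. So this bound is at most $\mu h(t^*(b))/(rY_{\rho^*}(b))$, and $\rho^*$ respects the capacity.

If $\rho$ is not ordered, its allocation of $v$ is not greedy. Lemma 2 then gives $C^*(\infty)\le F_{\rho^*}(a)<F_\rho(a)=C(\infty)$.

(ii) The set of plans is compact for the product of the weak topologies. If plans converge, then $Y_\rho$ and $F_\rho$ converge uniformly. So $a_\rho$, $\alpha_t$ and $C(\infty)$ converge, and $V(t)$ converges outside a countable set of times. By monotonicity and right-continuity, admissibility passes to the limit and $V(\infty)$ is lower semicontinuous. A minimizer therefore exists, and it is ordered by (i).

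(iii) If the lower bound failed, we could choose $\omega_n\in E_n$ with $J^n<J_{\min}-\delta$ along a subsequence. Theorem 1 would give an admissible plan of cost at most $J_{\min}-\delta$, which is impossible. The priority policy satisfies (2) and uses at most $nU(\infty)$ doses. Proposition 3 gives the matching upper bound for its cost. ∎

Since (i) holds at all times simultaneously, ordered plans also suffice for any cost that is monotone in the paths $C$ and $V$. This covers finite horizons and discounting.

### 4.2 When to vaccinate: a fixed stock

Suppose that $W\equiv w>0$ and that there is no capacity limit, so the whole stock could be used at time zero. Moving the mass of $\rho_k$ on $(0,a_\rho]$ to $0$ does not change the trajectory, and we assume this has been done.

Write $a=a_\rho$ and $\psi_\rho(x)=\sum_k\rho_k(\{0\})x^k$. Define
$$
K=\frac{\psi_\rho'(a)}{m-\psi_\rho''(a)},\qquad B_k(b)=f_k(a,b)+Ke_k(a,b),\qquad B_k^{\max}=\max_{[a,1]}B_k .
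$$
Since $\rho$ has no atom at $a$, both $F_\rho$ and $Y_\rho$ are differentiable there, and $K=-F_\rho'(a)/Y_\rho'(a)$. Concavity gives $Y_\rho'(a)\ge\mu_I>0$. The proof below shows that $B_k(b)$ is the marginal number of cases prevented by a dose given to degree $k$ at level $b$.

**Theorem 5.** *Let $\rho$ be optimal for a fixed stock $w>0$ with no capacity limit. There is a price $p\ge c$, equal to $c$ if $V(\infty)<w$, with the following property. Set*
$$
k_0=\min\{k\ge1:B_k^{\max}\ge p\},\qquad \Lambda=\frac{p-1}{K},\qquad b_k=\min\Big\{1,\frac{k-1}{\Lambda}\Big\},
$$
*except that $\Lambda=0$ and $b_k=1$ if $p\le1$. Then $k_0$ and $\Lambda$ are finite, $b_k>a$ for $k\ge k_0$, and*
$$
\rho_k=s_k\delta_0\quad(k<k_0),\qquad \rho_k=s_k\delta_{b_k}\quad(k>k_0),\qquad \rho_{k_0}\text{ is carried by }\{0,b_{k_0}\}.
$$

Thus all remaining susceptibles of degree $k>k_0$ are vaccinated together, at the first time when
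$$\frac{k-1}{\alpha_t}\ge\Lambda .$$
A fraction of those of degree $k_0$ is treated by the same rule, and no other dose is given.

*Proof.* For a plan $\sigma$ put $D(\sigma)=\sum_k\int b^k\sigma_k(db)$. This bounds the number of doses used by $\sigma$, with equality for $\rho$.

Suppose $D(\sigma)\le w$. Then $\rho^\eta=(1-\eta)\rho+\eta\sigma$ is admissible for $\eta\in[0,1]$. As $\eta\to0$, its final level $a_\eta$ tends to $a$. It solves $Y_\rho(a_\eta)+\eta(Y_\sigma-Y_\rho)(a_\eta)=0$, so
$$a_\eta=a-\eta\,\frac{(Y_\sigma-Y_\rho)(a)}{Y'_\rho(a)}+o(\eta).$$
It follows that
$$
F_{\rho^\eta}(a_\eta)-F_\rho(a)=\eta\big[(F_\sigma-F_\rho)(a)+K(Y_\sigma-Y_\rho)(a)\big]+o(\eta).
$$
Hence $\rho$ minimizes the affine functional $F_\sigma(a)+KY_\sigma(a)+cD(\sigma)$ subject to $D(\sigma)\le w$.

The plan without vaccination satisfies this constraint strictly, so there is a Lagrange multiplier $p-c\ge0$, which vanishes if $D(\rho)<w$. By (5), $\rho$ maximizes $\sum_k\int\varphi_k\,d\sigma_k$ over all plans, where
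$$
\varphi_k(b)=b^k(B_k(b)-p)\quad(b\ge a),\qquad\varphi_k(b)=-pb^k\quad(b<a).
$$
So $\rho_k$ is carried by those maximizers of $\varphi_k$ that lie in $\{0\}\cup(a,1]$. Since $\varphi_k(0)=0$, all its mass is at $0$ if $B_k^{\max}<p$, and none is if $B_k^{\max}>p$.

If $K=0$ and $p\ge1$, then $B_k^{\max}<p$ for all $k$. Nobody is vaccinated, so $K>0$, a contradiction. Thus $K>0$, or else $K=0$ and $p<1$. In the first case $B_k^{\max}\to\infty$, and in the second $B_k^{\max}\to1$. So $k_0$ and $\Lambda$ are finite. Also $B_k(b)$ increases strictly with $k$ for $b>a$, and hence so does $B^{\max}_k$.

It remains to locate the maximizer for $k\ge k_0$. On $[a,1]$,
$$\varphi_k'(b)=kb^{k-2}\big[K(k-1)-(p-1)b\big].$$
If $p<1$ this is positive, and the maximizer is $1$. If $p\ge1$, then $k_0\ge2$ because $B_1<1$, and the unique maximizer on $[a,1]$ is $a\vee b_k$. It differs from $a$, because $\varphi_k(a)<0\le\max_{[a,1]}\varphi_k$. ∎

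### 4.3 A common vaccination rate

We return to the problem of [7]. Here we assume $\sum_kk^3s_k<\infty$, which is weaker than the moment condition of that paper. Susceptibles of degree $k$ are vaccinated at rate $\xi(k)\pi_t$, where $\xi\ge0$ and $\pi:[0,T]\to[0,\nu]$ is measurable.

The compensator of $V_k^n$ is $\int\xi(k)\pi S_k^n\,dt$. So every limit plan in Theorem 1 satisfies $dV_k=\xi(k)\pi S_k\,dt$. Equivalently, $\rho_k([0,\alpha_t))=s_k\theta_t^{\xi(k)}$ with $\theta_t=\exp(-\int_0^t\pi)$. Put $g(\alpha,\theta)=\sum_ks_k\alpha^k\theta^{\xi(k)}$ and $Y=Y_\rho(\alpha)$, and let $I$ be the infective fraction. Differentiating (3) gives
$$
\dot\alpha=-\frac r\mu Y,\qquad\dot\theta=-\pi\theta,\qquad
\dot Y=-(r+\gamma)Y+\frac r\mu Y\,\partial_{\alpha\alpha}g,\qquad
\dot I=-\gamma I+\frac r\mu Y\,\partial_\alpha g. \tag{11}
$$

With $p^I=Y/(\mu\alpha)$ and $p^S=\partial_\alpha g/(\mu\alpha)$, these are the equations of [7] for $\alpha,\theta,p^I,I$. We use this explicit $p^S$ in place of the differential equation for $p^S$ printed there. The vaccination terms of that equation differ from ours, and also between displays of the arXiv version.

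For $c_I>0$ and $c_V\ge0$, the cost in [7] is
$$
\int_0^T\big(c_II_t+c_V\pi_t\,g(\alpha_t,\theta_t)\big)\,dt+\Psi. \tag{12}
$$
We consider the final costs $\Psi=0$ and $\Psi=c_II_T/\gamma$. The second charges every case its full expected cost $c_I/\gamma$.

**Theorem 6.** *(i) Let $\Psi=c_II_T/\gamma$, and suppose that $\gamma c_V<c_I\,\xi(k)$ whenever $s_k>0$. Then for all $T,\nu>0$, every optimal control equals $\nu\mathbf 1_{[0,\tau]}$ almost everywhere, for some $\tau\in[0,T]$.*

*(ii) Let $\xi\equiv1$, $N\ge1$ and $\delta>0$. There are a finitely supported degree distribution and parameters with*
$$1<\gamma c_V/c_I<1+\delta$$
*such that the following holds for either final cost, all large $T$, and all $0<\nu\le\nu_0(T)$. There are intervals $A_1<A_2<\dots<A_{2N}$ of positive length such that every optimal control equals $0$ a.e. on the odd-numbered intervals and $\nu$ a.e. on the even-numbered ones.*

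For $\xi\equiv1$ and $\Psi=c_II_T/\gamma$, the constant in the condition $\gamma c_V/c_I<1$ is therefore best possible. The proof is in Section 7.3.

## 5 Phenomenological Conclusions and Epidemic Analysis

The incentive to wait comes from the factor $1/b$ in $e_k$. A node that is still susceptible at level $b$ has received no transmission along any edge. This raises by the factor $1/b$ the chance that a given neighbor escapes infection from elsewhere. Waiting loses some nodes to the disease, but it identifies the nodes whose vaccination shelters others.

In this section $c=0$, there is no capacity limit, and $\bar K=\psi'(\bar a)/(m-\psi''(\bar a))>0$. The first result applies to Poisson degrees and to power laws with finite variance.

**Corollary 7.** *Suppose that $s_k>0$ for all large $k$. As the stock $w$ tends to $0$, the cutoff $k_0$ of any optimal plan tends to infinity. The number of distinct times at which the plan vaccinates is $(1/\bar a-1+o(1))\,k_0$.*

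*Proof.* We have $\rho_k(\{0\})\ge s_k-wa_-^{-k}$. Hence $k_0\to\infty$, $a\to\bar a$ and $K\to\bar K$. Now $B_k^{\max}\le1+Kk/a$, while $B_k(b)/k\to\bar K/b$ for each fixed $b>\bar a$, as $k\to\infty$ and $w\to0$. So $B_k^{\max}\sim\bar Kk/\bar a$.

Since $B^{\max}_{k_0-1}<p\le B^{\max}_{k_0}$, we get $\Lambda\sim k_0/\bar a$. The degrees $k_0<k<\Lambda+1$ are vaccinated at distinct positive times, and all larger degrees at time zero. ∎

Waiting also occurs with bounded degrees and large stocks.

**Proposition 8.** *Consider the $k$-regular graph, $k\ge2$, with a fraction $\varepsilon$ of infectives and all other nodes susceptible. Let $0<w<1-\varepsilon$ and $\kappa=r/(r+\gamma)$. Let $a\in(0,1)$ solve*
$$a=1-\kappa+\kappa\big(w+(1-\varepsilon-w)a^{k-1}\big).$$
*If $2a<1-\varepsilon\kappa$, then no optimal plan gives all its doses at time zero.*

*Proof.* By (5), the best plan of this kind uses the whole stock. Put $u=1-\varepsilon-w$. The plan is $\rho_k=u\delta_0+w\delta_1$, and its final level is $a$.

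If it is optimal, then $0$ and $1$ both maximize $\varphi_k$. So $B_k\le p=B_k(1)$, and
$$0\le B_k'(1)=k\big(a^k-K(1-ka^{k-1})\big),\qquad K=\frac{ua^{k-1}}{1/\kappa-(k-1)ua^{k-2}}.$$
This simplifies to $a/\kappa+ua^{k-1}\ge u$. Since $ua^{k-1}=1-w-(1-a)/\kappa$, it is equivalent to $2a\ge1-\varepsilon\kappa$. ∎

The regular example of [7] has $k=5$, $r=3$ and $\gamma=1$. With $\varepsilon=0.01$, the condition holds for every $0<w\le0.28$. Indeed, at $(1-\varepsilon\kappa)/2=0.49625$ the right side of the equation for $a$ is below $0.493$.

The optimal timetable depends on parameters that a planner may not know. Using every dose on arrival, by priority, requires no such knowledge. The next result, proved in Section 7.4, determines the worst-case price of doing so.

**Theorem 9.** *(i) Let $\rho$ be any plan with $V\le W$, and let $\tilde\rho$ follow a timetable $U\ge W/\bar a$. Then $\tilde C(t)\le C(t)$ for all $t$. In particular, this holds for $U=(1+r/\gamma)W$.*

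*(ii) Let $s_k=(1-\varepsilon)e^{-\lambda}\lambda^k/k!$, $\mu=\lambda$ and $\mu_I=\varepsilon\lambda$, with $0<\varepsilon<1$. Let $A(w)$ be the supremum of the number of cases prevented, $\bar F(\bar a)-C(\infty)$, over plans using at most $w$ doses. Let $A_0(w)$ be the same supremum when all doses are given at time zero. As $w\to0$,*
$$
A_0(w)\sim\bar K\,w\,\frac{\log(1/w)}{\log\log(1/w)},\qquad \frac{A(w)}{A_0(w)}\to\frac1{\bar a}.
$$
*Hence the factor $1/\bar a$ in (i) cannot be lowered for Poisson degrees, and no factor below $1+r/\gamma$ works for all degree distributions.*

## 6 Conclusion

Under (1), on a large configuration model, it is optimal to give doses to the susceptibles of largest degree, for any supply and any nondecreasing capacity. The timing differs from that of mass-action models. With a fixed stock, an optimal campaign may consist of many separate rounds, and even a common vaccination rate may have to be switched on many times. The extra supply that compensates for never waiting is at most a fraction $r/\gamma$ of the original. This fraction vanishes in the mean field regime of many weak contacts.

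Our proofs use a positive initial fraction of infectives, a perfect vaccine, and the planner's ability to recognize susceptibles. For a general supply we have proved that an optimal timetable exists, but we have not found its form.

## 7 Proofs

### 7.1 Proof of Theorem 1

*Step 1: Martingales.* Let $X$ count the free half-edges, with initial value $X_0=\sum_id_i$. Let $X_I$ count those at infectives, and $Z$ those at recovered or vaccinated nodes. All half-edges of a susceptible are free, so
$$X=X_I+Z+\sum_kkS_k^n. \tag{13}$$
Put $\chi=rX_I/(X-1)$, which is $0$ when $X_I=0$. Under any policy the following are martingales:
$$
\begin{aligned}
&X(t)-X_0+2r\int_0^tX_I\,ds,\\
&S_k^n(t)-n_k+V_k^n(t)+\int_0^tkS_k^n\,\chi\,ds\qquad(k\ge1),\\
&Z(t)-Z(0-)-\sum_kkV_k^n(t)+\int_0^t(Z\chi-\gamma X_I)\,ds.
\end{aligned}
$$
They do not jump at vaccinations. The sum of all their squared jumps is at most $3X_0+n+\sum_id_i^2=O(n)$.

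Let $E_n$ be the event that they all stay within $n^{3/4}$ of zero for all time, and that $X_I$ is eventually zero. The last condition holds almost surely. Doob's inequality gives $P(E_n^c)=O(n^{-1/2})$. From now on we fix outcomes in $E_n$.

*Step 2: Change of clock.* Define the continuous nonincreasing function $\alpha^n$ by
$$X_0(\alpha_t^n)^2=X_0-2r\int_0^tX_I\,ds,$$
up to the time $t_n\le\infty$ at which it reaches $a_-/2$. All errors below are uniform in $t<t_n$. We have $X=X_0(\alpha^n)^2+O(n^{3/4})$. Hence
$$rX_I\,dt=-X_0\,\alpha^n\,d\alpha^n,\qquad \chi\,dt=-(1+o(1))\,\frac{d\alpha^n}{\alpha^n}.$$
Insert these in the last two martingales, and use the integrating factors $(\alpha^n)^{-k}$ and $(\alpha^n)^{-1}$. These factors are bounded and monotone, so integration by parts keeps the errors small. For each fixed $k$ we obtain
$$
\frac{S_k^n(t)}{n(\alpha^n_t)^k}+\frac1n\int_{[0,t]}\frac{dV_k^n}{(\alpha^n)^{k}}=s_k+o(1), \tag{14}
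$$
and also
$$
\frac{Z(t)}{n\alpha_t^n}=\mu_R+\frac{\gamma\mu}r(1-\alpha_t^n)+\frac1n\sum_kk\int_{[0,t]}\frac{dV_k^n}{\alpha^n}+o(1). \tag{15}
$$

*Step 3: The empirical plan.* Let $\rho_k^n$ be the image under $\alpha^n$ of the measure $n^{-1}(\alpha^n)^{-k}dV_k^n$ on $[0,t_n)$. If its mass is less than $s_k$, add the difference at $0$. By (14), its mass tends to $s_k$. Along a subsequence, $\rho_k^n\to\rho_k$ weakly for all $k$, and $\rho$ is a plan.

For $j\in\{k-1,k\}$, equation (14) gives
$$
\int(\alpha^n_t\vee b)^j\rho_k^n(db)=\frac1n\int_{[0,t]}(\alpha^n)^{j-k}dV^n_k+\frac{(\alpha_t^n)^{j-k}S_k^n(t)}n+o(1).
$$
By equicontinuity of the integrands, $\rho^n_k$ may be replaced by $\rho_k$ on the left. Take $j=k-1$ and use (13) and (15). Then take $j=k$ and use $C^n=\sum_k(n_k-S_k^n-V_k^n)$. In both sums the degrees above $M$ contribute $O(1/M)$, by (1). We conclude that
$$
\frac{X_I(t)}{n\alpha_t^n}=Y_\rho(\alpha_t^n)+o(1),\qquad\frac{C^n(t)}n=F_\rho(\alpha_t^n)+o(1). \tag{16}
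$$

*Step 4: Conclusion.* Since $X_I\ge0$ and $Y_\rho(a_-/2)<0$, we have $t_n=\infty$ for large $n$. Since $X_I$ is eventually zero, (16) gives $\alpha^n_\infty\to a_\rho$. Also $\dot\alpha^n=-(r/\mu)Y_\rho(\alpha^n)+o(1)$, so Gronwall's lemma gives $\alpha^n_t\to\alpha_t$. Now (16) proves (i).

The quantity $V_k^n(t)/n$ lies between the integrals of $b^k\rho_k^n(db)$ over $(\alpha_t^n,1]$ and over $[\alpha^n_t,1]$. Together with (14) and the tail bound, this proves (ii) whenever $\alpha_t$ is not an atom of any $\rho_k$. Finally, (iii) follows from (2) and (ii), by monotonicity and right-continuity. ∎

### 7.2 Proof of Proposition 3

*Step 1: Limit points follow $U$.* Under the priority policy, the number $\lfloor nU\rfloor-V^n$ of discarded doses is nonnegative and nondecreasing. The implication (10) holds at finite $n$ for $0\le j<k$. These properties pass to any limit plan of Theorem 1 outside a countable set of times, and then to all times by right-continuity. So every limit plan follows $U$. It remains to show that $U$ determines $\alpha$ and $C$.

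*Step 2: Uniqueness.* Let $\rho$ and $\tilde\rho$ follow $U$. Fix $t$, and put
$$\Delta=\Delta(t)=\sup_{s\le t}|\log\alpha_s-\log\tilde\alpha_s|.$$
Let $v$ be the image under $\tilde\alpha$ of $dU$ on $[0,t]$, where $U(0-)=0$. The images of $d\tilde V_k$, $k\ge0$, form a greedy allocation of $v$ on $[\tilde\alpha_t,1]$.

The images under $\tilde\alpha$ of $e^{-k\Delta}dV_k$, $k\ge1$, form another allocation once the remaining doses are discarded. Indeed, $e^{-k\Delta}\tilde\alpha_s^{-k}\le\alpha_s^{-k}$ gives (6). By Lemma 2 and (5),
$$
\bar Y(\tilde\alpha_t)-Y_{\tilde\rho}(\tilde\alpha_t)\ge\sum_ke^{-k\Delta}\int_{[0,t]}e_k(\tilde\alpha_t,\tilde\alpha_s)\,dV_k(s).
$$
On $a_-\le a\le b\le1$ we have $e_k\le k/a_-$, and the derivatives of $e_k$ with respect to $\log a$ and $\log b$ are bounded by $k^2/a_-$. Since $V_k\le s_k$, the right side is at least
$$\bar Y(\alpha_t)-Y_\rho(\alpha_t)-\frac{3\Delta}{a_-}\sum_kk^2s_k.$$

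Exchange the two plans and use that $\bar Y$ is Lipschitz. This gives $|Y_\rho(\alpha_t)-Y_{\tilde\rho}(\tilde\alpha_t)|=O(\Delta(t))$. By (4) and Gronwall's lemma, $\Delta\equiv0$. Both plans now give greedy allocations of the same measure, so Lemma 2 and (5) yield $C=\tilde C$. ∎

### 7.3 Proof of Theorem 6

**Part (i).** Given $\pi$, let $\pi^*=\nu\mathbf 1_{[0,\tau]}$ with $\nu\tau=\int_0^T\pi$. Then $\int_0^t\pi^*\ge\int_0^t\pi$ for all $t$, with equality at $T$. Suppose that $\pi$ is not a.e. equal to $\pi^*$. Then the inequality is strict for some $t<T$.

Let $\mathcal E$ be a standard exponential variable. For $s_k>0$, put $\zeta_k=\inf\{t\le T:\xi(k)\int_0^t\pi>\mathcal E\}$, with $\inf\emptyset=\infty$. Define $\zeta_k^*$ in the same way from $\pi^*$. Then $\zeta_k^*\le\zeta_k$, and $\zeta_k^*<\zeta_k\wedge T$ with positive probability. Equations (3) and (4) give
$$
1-\alpha_t=\frac r\mu\int_0^te^{-(r+\gamma)(t-s)}\Big[\mu_I+\sum_kks_k\big(1-\mathbb E\,\alpha_{s\wedge\zeta_k}^{k-1}\big)\Big]ds.
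$$
Put $\Delta(s)=\sup_{u\le s}(\alpha_u-\alpha_u^*)_+$. We have $\alpha_{s\wedge\zeta_k}\le\alpha_{s\wedge\zeta^*_k}\le\alpha^*_{s\wedge\zeta_k^*}+\Delta(s)$. Hence $\Delta(t)\le(r/\mu)\psi''(1)\int_0^t\Delta$, and so $\alpha^*\ge\alpha$.

Consider the cases and the susceptibles of degree $k$ at time $T$:
$$C_k=s_k\big(1-\mathbb E\,\alpha^k_{T\wedge\zeta_k}\big),\qquad S_k=s_k\theta_T^{\xi(k)}\alpha_T^k .$$
Since $\alpha$ is strictly decreasing, $C_k^*<C_k$. Since $\theta_T^*=\theta_T$, also $S_k^*\ge S_k$.

Put $c_k=c_V/\xi(k)$, which lies in $[0,c_I/\gamma)$. The cost (12) equals
$$\frac{c_I}\gamma\Big(I_0+\sum_kC_k\Big)+\sum_kc_kV_k(T)=\text{const}+\sum_k\Big[\Big(\frac{c_I}\gamma-c_k\Big)C_k-c_kS_k\Big],$$
because $V_k(T)=s_k-S_k-C_k$. So $\pi^*$ is strictly cheaper than $\pi$.

**Part (ii).** *Step 1: The switching function.* For $\xi\equiv1$ and bounded degrees, (11) and (12) are polynomial in the state and affine in $\pi$. The trajectories are bounded, so optimal controls exist.

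We use Pontryagin's principle with free endpoint [15]. It states that an optimal control minimizes, at almost every time, the running cost plus the scalar product of the adjoint vector with the vector field. The adjoint vector is the gradient of the remaining cost, with the control held fixed. If $\lambda_t$ is its $\theta$-coordinate, the coefficient of $\pi$ is
$$\Phi_\pi(t)=\theta_t\big(c_V\psi(\alpha_t)-\lambda_t\big).$$
An optimal $\pi$ equals $\nu$ a.e. on $\{\Phi_\pi<0\}$ and $0$ a.e. on $\{\Phi_\pi>0\}$.

For fixed $T$, as $\nu\to0$ the state and adjoint converge to those of the zero control, uniformly in $t\le T$ and in $0\le\pi\le\nu$. So $\Phi_\pi\to\Phi_0$ uniformly. It suffices to find $2N$ times at which the continuous function $\Phi_0$ has the signs $+,-,\dots,+,-$ for all large $T$.

*Step 2: Large horizon.* Take $\pi=0$, fix $t$, and put $b=\alpha_t$. Replace $\theta_t=1$ by $1-\eta$. For $s\ge t$ the perturbed solution satisfies
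$$
Y_s=\bar Y(\alpha_s)-\eta\big(\psi'(b)-\psi'(\alpha_s)\big),\qquad C(s)=\bar F(\alpha_s)-\eta\big(\psi(b)-\psi(\alpha_s)\big).
$$
Thus $z_s=\partial_\eta\alpha_s|_{\eta=0}$ solves
$$\dot z=-\frac r\mu\Big[\big(m-\psi''(\alpha_s)\big)z-\psi'(b)+\psi'(\alpha_s)\Big].$$
Since $m-\psi''(\bar a)>0$, it converges to $(\psi'(b)-\psi'(\bar a))/(m-\psi''(\bar a))$. Hence, as $s\to\infty$,
$$-\partial_\eta C(s)\big|_{\eta=0}\to\psi(b)-\psi(\bar a)+\bar K\big(\psi'(b)-\psi'(\bar a)\big).$$

Up to a constant, the cost of infections is $c_I\int_0^Te^{-\gamma(T-s)}C(s)\,ds$ if $\Psi=0$, and $c_IC(T)/\gamma$ for the other final cost. Write $\gamma c_V/c_I=1+\bar KR$, with $R>0$ to be chosen. In both cases,
$$
\lim_{T\to\infty}\Phi_0(t)=\frac{c_I\bar K}\gamma\Big[R\psi(b)-\psi'(b)+\psi'(\bar a)+\frac{\psi(\bar a)}{\bar K}\Big]. \tag{17}
$$

*Step 3: The degrees.* For an integer $L\ge3$, put $R=(N+1)L$. Fix $\varepsilon\in(0,1)$, and let $\psi$ be the multiple of
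$$\sum_{j=1}^N\frac{(Rb)^{jL}}{(jL)!}$$
with $\psi(1)=1-\varepsilon$. Let a fraction $\varepsilon$ of each degree class be infective and the rest susceptible. Then $\psi'(1)=(1-\varepsilon)\mu$ and $\mu_I=\varepsilon\mu$.

At $b=y/(N+1)$, Stirling's formula shows that the $j$-th term is $\exp\{L(y-H(j,y))+O(\log L)\}$, where $H(j,y)=j\log(j/y)-j+y$. This function is nonnegative and vanishes only at $y=j$. Choose $\delta'\in(0,1/2)$ so small that, for each $j\le N$ and $y=j\pm\delta'$, the index $j$ is the unique minimizer of $H(\cdot,y)$ on $\{1,\dots,N\}$.

At $b_j^\pm=(j\pm\delta')/(N+1)$ the $j$-th term then dominates, so
$$\frac{\psi'(b_j^\pm)}{R\,\psi(b_j^\pm)}\to\frac{j}{j\pm\delta'}\qquad(L\to\infty).$$
Fix $L$ so large that $R\psi-\psi'$ is positive at every $b_j^+$ and negative at every $b_j^-$.

*Step 4: The rates.* Fix $r$ and let $\gamma\to0$, so that $m\to\mu$. For $x\in(0,1]$ we have $\bar Y(x)\to\mu x-\psi'(x)\ge\varepsilon\mu x>0$. Hence $\bar a\to0$.

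All degrees are at least $3$, so $\psi'(\bar a)$, $\psi''(\bar a)$ and $\bar K$ tend to $0$. Since $\psi(\bar a)\le\bar a\psi'(\bar a)$, also $\psi(\bar a)/\bar K\le m\bar a\to0$.

Choose $\gamma$ so small that $\bar KR<\delta$, that $\bar a<b_1^-$, and that (17) has the sign of $R\psi-\psi'$ at all the points $b_j^\pm$. The clock passes through $b_N^+,b_N^-,\dots,b_1^+,b_1^-$ in this order, which gives the signs required in Step 1. ∎

### 7.4 Proof of Theorem 9

**Part (i).** *Step 1: Copying the doses.* Fix $t$, and put $\Delta=\Delta(t)=\sup_{s\le t}(\log\alpha_s-\log\tilde\alpha_s)_+$. For $z\in(0,V(t)]$ define
$$
s(z)=\inf\{s:V(s)\ge z\},\qquad\tilde s(z)=\inf\{s:U(s)\ge z/\bar a\}.
$$
Then $\tilde s(z)\le s(z)\le t$. Put $b=\alpha_{s(z)}$, $\tilde b=\tilde\alpha_{\tilde s(z)}$ and $q_k=(dV_k/dV)(s(z))$, all viewed as functions of $z$. We have $\tilde b\ge e^{-\Delta}b$ and $\tilde b/b\le1/\bar a$.

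Consider the images under $\tilde b$ of the measures $e^{-k\Delta}(\tilde b/b)q_k\,dz$. Their sum is at most the image $v$ under $\tilde\alpha$ of $dU$ on $[0,t]$. They satisfy (6), because $e^{-k\Delta}\tilde b^{1-k}b^{-1}\le b^{-k}$. So they define an allocation of $v$. The allocation given by $\tilde\rho$ is greedy, and Lemma 2 yields
$$
\bar Y(\tilde\alpha_t)-Y_{\tilde\rho}(\tilde\alpha_t)\ge\sum_ke^{-k\Delta}\int\frac kb\Big(1-(\tilde\alpha_t/\tilde b)^{k-1}\Big)q_k\,dz. \tag{18}
$$

*Step 2: Comparing the clocks.* Suppose that $\tilde\alpha_t\le\alpha_t$. Then $\alpha_t-\tilde\alpha_t\le\Delta$ and $\tilde\alpha_t/\tilde b\le\min\{1,e^\Delta\alpha_t/b\}$. Consequently,
$$(\tilde\alpha_t/\tilde b)^{k-1}\le(\alpha_t/b)^{k-1}+k\Delta.$$
Since $\sum_kk^2s_k<\infty$, equations (18) and (5) give $Y_{\tilde\rho}(\tilde\alpha_t)\le Y_\rho(\alpha_t)+O(\Delta(t))$. Thus the derivative of $(\alpha-\tilde\alpha)_+$ is at most a constant times $\Delta$, almost everywhere. Gronwall's lemma gives $\Delta\equiv0$.

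*Step 3: Comparing the cases.* Now $\tilde b\ge b$ and $x:=\tilde\alpha_t\ge\alpha_t$. Lemma 2, applied to the same allocation, gives
$$
\bar F(x)-F_{\tilde\rho}(x)\ge\sum_k\int\frac{\tilde b}b\,f_k(x,\tilde b)\,q_k\,dz\ge\sum_k\int_{\{b\ge x\}}f_k(x,b)\,q_k\,dz=\bar F(x)-F_\rho(x).
$$
Hence $\tilde C(t)\le F_\rho(x)\le C(t)$. The last assertion of (i) follows from $1/\bar a\le1/a_-=1+r/\gamma$.

**Part (ii).** Put $\ell=\log(1/w)/\log\log(1/w)$, and fix $\delta\in(0,1)$. If $k\sim y\ell$ with $y>0$ fixed, Stirling's formula gives $s_k=w^{y+o(1)}$. In particular, $\sum_{k>(1+\delta)\ell}ks_k=o(w)$.

Take a plan with $V(\infty)\le w$ and final level $a$. By (5),
$$
G:=\bar Y(a)=\sum_k\int e_k(a,b)\,v_k(db)\le\frac1{\bar a}\sum_kkV_k(\infty)\le\frac{(1+\delta)\ell w+o(w)}{\bar a}.
$$
The factor $1/\bar a$ can be dropped if all doses are given at time zero.

Since $G\to0$, we have $a\to\bar a$ and $a-\bar a=(1+o(1))G/(m-\psi''(\bar a))$. By (5) again, the number of cases prevented is
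$$\bar F(\bar a)-\bar F(a)+O(w)=(\bar K+o(1))\,G+O(w),$$
uniformly over these plans. This proves the upper bounds for $A$ and $A_0$.

For the lower bounds, fix $b\in(\bar a,1]$ and give all $w$ doses at level $b$ to the degree $k=\lfloor(1-\delta)\ell\rfloor$. This is possible for small $w$, because $s_kb^k=w^{1-\delta+o(1)}\ge w$. Then $G\sim kw/b$. Take $b=1$ for $A_0$, let $b\downarrow\bar a$ for $A$, and let $\delta\to0$.

It follows that $A_0(yw)<A(w)$ for every fixed $0<y<1/\bar a$ and all small $w$. A plan that follows the constant timetable $yw$ gives all its doses at time zero, so (i) fails with the factor $y$. Finally,
$$\bar Y(x)=m(x-a_-)-(1-\varepsilon)\lambda e^{-\lambda(1-x)},$$
so $1/\bar a\to1+r/\gamma$ as $\lambda\to\infty$. ∎
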